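\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\bsxi}{\boldsymbol{\xi}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bbox}{\hfill $\Box$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{{\bf\Large A short proof of the $L^1$ normal approximation bound for negatively associated sums, with an application to second order stationary random fields}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\xi_1,\ldots,\xi_m$ be centered, negatively associated random variables with finite third moments. Suppose that $W=\sum_i\xi_i$ has unit variance, and put $\delta=-\sum_{i\ne j}\e[\xi_i\xi_j]$. We give a short proof that the $L^1$ distance from $W$ to a standard normal variable $Z$ satisfies
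\[
d_1\big(\law(W),\law(Z)\big)\le \frac{1}{1+\delta}\left(\frac{10}{3}\sum_{i=1}^m\e|\xi_i|^3+\sqrt{\frac8\pi}\,\delta\right).
\]
When $|\xi_i|\le B$ this implies Wiroonsri's bound $5B+5.2\,\delta$, with both constants reduced. Beyond the standard bounds for the Stein equation, the proof needs only the definition of negative association and one Taylor expansion. The same lemma yields Wiroonsri's multidimensional bound. It also gives the rate $n^{-d/(d+2)}$ for sums over cubes of side $n$ of a negatively associated second order stationary field on $\mathbb{Z}^d$, provided that third moments are uniformly bounded, the covariance function has a finite first moment, and the variance of the sum is of order $n^d$.
\end{abstract}

\section{Introduction}

The purpose of this note is to give a simpler proof of the normal approximation theorem of Wiroonsri \cite{Wir18} for sums of negatively associated random variables. The error in that theorem is measured in the $L^1$, or Wasserstein, distance, which for integrable $X$ and $Y$ has the two well-known expressions
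\begin{equation}\label{eq:d1}
d_1\big(\law(X),\law(Y)\big)=\int_{-\infty}^\infty|P(X\le t)-P(Y\le t)|\,dt=\sup_{h\in\mathbb{L}}\big(\e h(X)-\e h(Y)\big).
\end{equation}
Here $\mathbb{L}$ is the class of $1$-Lipschitz functions on $\R$. No absolute value is needed in the supremum, because $\mathbb{L}$ is closed under $h\mapsto-h$.

Write $[m]=\{1,\ldots,m\}$, and call a function of several variables nondecreasing if it is nondecreasing in each of them. Following Joag-Dev and Proschan \cite{JP83}, we call $\bsxi=(\xi_1,\ldots,\xi_m)$ \emph{negatively associated} if
\begin{equation}\label{eq:NA}
\Cov\big(\phi(\xi_i,i\in I),\psi(\xi_j,j\in J)\big)\le0
\end{equation}
whenever $I,J\subset[m]$ are disjoint, $\phi$ and $\psi$ are nondecreasing, and the two variables in \eqref{eq:NA} are square integrable. By truncation, \eqref{eq:NA} then also holds when one of the two is bounded and the other is integrable.

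Normal limit theory under the companion notion of positive association goes back to Newman \cite{New80}. Goldstein and Wiroonsri \cite{GW18} used Stein's method (\cite{Ste72}; see the text \cite{CGS11}) to obtain explicit $L^1$ bounds for bounded positively associated summands. Wiroonsri adapted their argument to negative association, with the following main result.

\begin{theorem}[{\cite[Theorem 1.3]{Wir18}}]\label{thm:W1}
Suppose that $\xi_1,\ldots,\xi_m$ are centered and negatively associated, that $|\xi_i|\le B$ for all $i$, and that $W=\sum_i\xi_i$ has unit variance. With $\delta=-\sum_{i\ne j}\e[\xi_i\xi_j]\ge0$ and $Z$ standard normal,
\[
d_1\big(\law(W),\law(Z)\big)\le5B+5.2\,\delta .
\]
\end{theorem}

The version for random vectors needs some notation. Let $|\mathbf{x}|_1=\sum_i|x_i|$, and let $|M|_\infty$ be the largest absolute value of an entry of the matrix $M$. Let $\mathcal{H}_{3,\infty,p}$ consist of the functions $h:\R^p\to\R$ whose partial derivatives of orders $0,1,2,3$ exist and are bounded by $1$ in absolute value, and set
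\[
d_{\mathcal{H}_{3,\infty,p}}\big(\law(\mathbf{X}),\law(\mathbf{Y})\big)=\sup_{h\in\mathcal{H}_{3,\infty,p}}|\e h(\mathbf{X})-\e h(\mathbf{Y})|.
\]
Given a square integrable array $\{\xi_{i,j}:i\in[m],j\in[p]\}$, let $\mathbf{S}$ be the vector with coordinates $S_j=\sum_i\xi_{i,j}$ and let $\Sigma$ be its covariance matrix. When $\Sigma$ is positive definite, put
\begin{equation}\label{eq:multinot}
a=p\,|\Sigma^{-1/2}|_\infty,\qquad
\delta_1=-\sum_{j=1}^p\sum_{i\ne k}\Cov(\xi_{i,j},\xi_{k,j}),\qquad
\delta_2=-\sum_{j\ne l}\Sigma_{j,l}.
\end{equation}
Both $\delta_1$ and $\delta_2$ are nonnegative for a negatively associated array. Throughout, $\mathbf{Z}$ is a standard normal vector in $\R^p$.

\begin{theorem}[{\cite[Theorem 1.4]{Wir18}}]\label{thm:W2}
Suppose that the $\xi_{i,j}$ are centered and negatively associated, that $|\xi_{i,j}|\le B$ for all $i,j$, and that $\Sigma$ is positive definite. Then
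\[
d_{\mathcal{H}_{3,\infty,p}}\big(\law(\Sigma^{-1/2}\mathbf{S}),\law(\mathbf{Z})\big)\le\frac56a^3B\tr\Sigma+\left(\frac32a^3B+a^2\right)\delta_1+\left(\frac23a^3B+a^2\right)\delta_2 .
\]
\end{theorem}

Other applications of Stein's method under negative dependence include the central limit theorem of Li and Wang \cite{LW08} for pairwise negative quadrant dependent variables, and the compound Poisson bounds of Daly \cite{Dal13}. The closest later work that we know is Daly's \cite[Theorem 6]{Dal25}. It uses ideas from compound Poisson approximation to obtain a bound comparable to Theorem \ref{thm:W1} without boundedness, for summands that are nonnegative and integer valued before standardization. We are not aware of an earlier proof of Theorem \ref{thm:W1} itself other than the original one.

We prove Theorems \ref{thm:W1} and \ref{thm:W2} in the following stronger forms.

\begin{theorem}\label{thm:main1}
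Suppose that $\xi_1,\ldots,\xi_m$ are centered and negatively associated with finite third moments, and that $W=\sum_i\xi_i$ has unit variance. With $\delta=-\sum_{i\ne j}\e[\xi_i\xi_j]$ and $Z$ standard normal,
\begin{equation}\label{eq:main1}
d_1\big(\law(W),\law(Z)\big)\le\frac{1}{1+\delta}\left(\frac{10}{3}\sum_{i=1}^m\e|\xi_i|^3+\sqrt{\frac8\pi}\,\delta\right).
\end{equation}
In particular, if $|\xi_i|\le B$ for all $i$, then
\begin{equation}\label{eq:main1B}
d_1\big(\law(W),\law(Z)\big)\le\frac{10}{3}B+\sqrt{\frac8\pi}\,\delta\le5B+5.2\,\delta .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:main2}
Suppose that the $\xi_{i,j}$, $i\in[m]$, $j\in[p]$, are centered and negatively associated with finite third moments, and that $\Sigma$ is positive definite. In the notation \eqref{eq:multinot},
\begin{equation}\label{eq:main2}
d_{\mathcal{H}_{3,\infty,p}}\big(\law(\Sigma^{-1/2}\mathbf{S}),\law(\mathbf{Z})\big)\le\frac59a^3\sum_{i,j}\e|\xi_{i,j}|^3+a^2(\delta_1+\delta_2).
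\end{equation}
If $|\xi_{i,j}|\le B$ for all $i,j$, the right hand side is at most
\begin{equation}\label{eq:main2B}
\frac59a^3B\tr\Sigma+\left(\frac59a^3B+a^2\right)\delta_1+a^2\delta_2 ,
\end{equation}
which is term by term no larger than the bound of Theorem \ref{thm:W2}.
\end{theorem}

\begin{remark}\rm
The proof of Theorem \ref{thm:W1} in \cite{Wir18} splits $\e[f'(W)-Wf(W)]$, where $f$ solves the Stein equation, into four terms. One of these, $\sum_i\Cov(\xi_i^2,f'(W))$, is split into three more. Two of the resulting six estimates rest on a covariance inequality for non-monotone functions quoted from \cite{BS98,CW09}, applied once to a truncation of $x^2$. A term in $B\delta$ is then removed by a reduction to the case $B\le0.4$. For Theorem \ref{thm:W2} the decomposition is carried out afresh.

Here we make the solution of the Stein equation monotone at the outset, so that only the sign in \eqref{eq:NA} is needed. We then arrange a single Taylor expansion in which $\xi_i^2f'(W)$ never appears. The decomposition, the covariance inequality and the case distinction all drop out, and one lemma serves in every dimension.
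\end{remark}

Section \ref{sec:proofs} contains that lemma and the proofs of Theorems \ref{thm:main1} and \ref{thm:main2}. In Section \ref{sec:app} we apply \eqref{eq:main1} to random fields and improve the one dimensional rate found in \cite{Wir18}.

\section{Proofs of main theorems}\label{sec:proofs}

Two of the ideas used below are known. The first is to make a Lipschitz function monotone by adding a linear one. This is the device behind Newman's covariance inequality \cite{New80}, and Daly, Lef\`evre and Utev \cite[Section 4.4]{DLU12} use it within Stein's method for Poisson approximation, where one-sided inequalities for monotone functions also appear in \cite{PP02}. The second is inequality \eqref{eq:sign}. It is a Hoeffding-type covariance formula (see \cite{Leh66}), and is essentially the one-summand step in Shao's convex comparison of negatively associated and independent sums \cite{Sha00}. What we add is the use of this comparison with the summand \emph{doubled}, which turns it into the following one-sided integration by parts formula. We write $\sigma_i^2=\e\xi_i^2$ and $\partial_i=\partial/\partial x_i$.

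\begin{lemma}\label{lem:key}
Let $\bsxi=(\xi_1,\ldots,\xi_m)$ be centered and negatively associated with finite third moments. Let $F:\R^m\to\R$ be nondecreasing and differentiable, with each partial derivative $L$-Lipschitz for the norm $|\cdot|_1$. Then for every $i\in[m]$,
\[
\e[\xi_iF(\bsxi)]\le\sigma_i^2\,\e[\partial_iF(\bsxi)]+\frac53L\,\e|\xi_i|^3 .
\]
\end{lemma}

\noindent{\it Proof:}
Let $X=\xi_i$, and let $Y$ be a copy of $X$ independent of $\bsxi$. Let $G(x)$ denote $F(\bsxi)$ with $\xi_i$ replaced by $x$. For fixed $t$, the variable $G(2t)$ is a nondecreasing function of $(\xi_j,j\ne i)$. Hence, by \eqref{eq:NA},
\begin{equation}\label{eq:sign}
\e\int_X^YG(2t)\,dt=\int_\R\e\big[(\ind_{\{Y>t\}}-\ind_{\{X>t\}})G(2t)\big]dt=-\int_\R\Cov\big(\ind_{\{X>t\}},G(2t)\big)dt\ge0 .
\end{equation}
Fubini's theorem applies because $F$ grows at most quadratically and third moments are finite.

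By Taylor's theorem, $|G(2t)-G(X)-(2t-X)G'(X)|\le\frac L2(2t-X)^2$. Since
\[
\int_X^Y(2t-X)\,dt=Y(Y-X)\quad\text{and}\quad\int_X^Y(2t-X)^2\,dt=\frac{Y-X}{3}\,(4Y^2-2XY+X^2),
\]
and the last quadratic factor is nonnegative, we get
\[
\int_X^YG(2t)\,dt\le(Y-X)G(X)+Y(Y-X)G'(X)+\frac L6(|X|+|Y|)(4Y^2-2XY+X^2).
\]
Take expectations. As $Y$ is centered and independent of $\bsxi$, \eqref{eq:sign} gives
\[
0\le-\e[XG(X)]+\sigma_i^2\,\e G'(X)+\frac L6\left(5\,\e|X|^3+5\,\e|X|\,\e X^2\right).
\]
The lemma follows, since $G(X)=F(\bsxi)$, $G'(X)=\partial_iF(\bsxi)$ and $\e|X|\,\e X^2\le\e|X|^3$.
\bbox

\medskip

To see the role of the factor $2$, note that $G(\lambda t)$ in place of $G(2t)$ would produce the further term $(1-\lambda/2)X^2G'(X)$. This is the kind of term that requires separate treatment in \cite{GW18,Wir18}.

\medskip

\noindent{\bf Proof of Theorem \ref{thm:main1}}
Fix $h\in\mathbb{L}$ and let $c=\sqrt{2/\pi}$. By \cite[Lemma 2.4]{CGS11}, the Stein equation
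\[
f'(w)-wf(w)=h(w)-\e h(Z)
\]
has a solution $f$ such that $|f'|\le c$ and $f'$ is $2$-Lipschitz. Put $g(w)=cw-f(w)$. Then $0\le g'\le2c$, and $\e W^2=1$ gives
\begin{equation}\label{eq:stein}
\e h(W)-\e h(Z)=\e[Wg(W)]-\e g'(W).
\end{equation}
Let $v=\sum_i\sigma_i^2=1+\delta\ge1$ and $\beta=\sum_i\e|\xi_i|^3$. Lemma \ref{lem:key} with $F(\mathbf{x})=g(x_1+\cdots+x_m)$ and $L=2$, summed over $i$, reads
\[
\e[Wg(W)]\le v\,\e g'(W)+\frac{10}{3}\beta .
\]
Insert the resulting lower bound for $\e g'(W)$ in \eqref{eq:stein}. As $\e[Wg(W)]=\e[W(g(W)-g(0))]\le2c$,
\[
\e h(W)-\e h(Z)\le\left(1-\frac1v\right)\e[Wg(W)]+\frac{10\beta}{3v}\le\frac{2c\,\delta}{v}+\frac{10\beta}{3v}.
\]
By \eqref{eq:d1} this is \eqref{eq:main1}. If $|\xi_i|\le B$ then $\beta\le Bv$, and \eqref{eq:main1B} follows.
\bbox

\begin{remark}\rm
If $\bsxi$ is positively associated, the inequality in \eqref{eq:sign} is reversed. Bounding the Taylor remainder from below then gives $\e[Wg(W)]\ge v\,\e g'(W)-\frac{10}3\beta$, where now $v\le1$. By \eqref{eq:stein}, $\e h(Z)-\e h(W)\le2c(1-v)+\frac{10}3\beta$, so that
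\[
d_1\big(\law(W),\law(Z)\big)\le\frac{10}3\sum_{i=1}^m\e|\xi_i|^3+\sqrt{\frac8\pi}\sum_{i\ne j}\e[\xi_i\xi_j].
\]
For $|\xi_i|\le B$ this recovers \cite[Theorem 1.3]{GW18}, with $\frac{10}{3}B$ in place of $5B$.
\end{remark}

In $\R^p$ we use the solution of the Stein equation due to Barbour \cite{Bar90} and G\"otze \cite{Got91}. We include the standard verification for completeness. Let $D^2f$ denote the Hessian of $f$.

\begin{lemma}\label{lem:multi}
Let $h\in\mathcal{H}_{3,\infty,p}$ be smooth, let $\Sigma$ be positive definite and let $a=p|\Sigma^{-1/2}|_\infty$. There is $f\in C^3(\R^p)$ whose partial derivatives of order $k$ are bounded by $a^k/k$ for $k=1,2,3$, and which satisfies
\[
\tr\big(\Sigma D^2f(\mathbf{x})\big)-\mathbf{x}\cdot\nabla f(\mathbf{x})=h(\Sigma^{-1/2}\mathbf{x})-\e h(\mathbf{Z}).
\]
\end{lemma}

\noindent{\it Proof:}
By the chain rule, the partial derivatives of order $k\le3$ of $H(\mathbf{x})=h(\Sigma^{-1/2}\mathbf{x})$ are bounded by $a^k$. Put $\mathbf{U}_r=r\mathbf{x}+\sqrt{1-r^2}\,\Sigma^{1/2}\mathbf{Z}$ and
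\[
f(\mathbf{x})=-\int_0^1\big(\e H(\mathbf{U}_r)-\e H(\mathbf{U}_0)\big)\frac{dr}{r}.
\]
The integral converges because $H$ is Lipschitz. Differentiating $k$ times under it gives the bound $a^k\int_0^1r^{k-1}dr=a^k/k$. By Gaussian integration by parts,
\[
\frac{d}{dr}\e H(\mathbf{U}_r)=\e\Big[\mathbf{x}\cdot\nabla H(\mathbf{U}_r)-r\tr\big(\Sigma D^2H(\mathbf{U}_r)\big)\Big].
\]
Integrating over $0<r<1$ yields the stated equation.
\bbox

\medskip

\noindent{\bf Proof of Theorem \ref{thm:main2}}
The class $\mathcal{H}_{3,\infty,p}$ is closed under $h\mapsto-h$ and under mollification, and its members are uniform limits of their mollifications. It is therefore enough to bound $\e h(\Sigma^{-1/2}\mathbf{S})-\e h(\mathbf{Z})$ from above for smooth $h$ in the class. Take $f$ from Lemma \ref{lem:multi} and put
\[
g(\mathbf{x})=\frac{a^2}{4}(x_1+\cdots+x_p)^2-f(\mathbf{x}),\qquad\text{so that}\qquad0\le\partial_j\partial_lg\le a^2\quad\text{for all }j,l\in[p].
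\]
Every quadratic form $q$ satisfies $\e[\mathbf{S}\cdot\nabla q(\mathbf{S})]=\tr(\Sigma D^2q)$. Hence
\begin{equation}\label{eq:stein2}
\e h(\Sigma^{-1/2}\mathbf{S})-\e h(\mathbf{Z})=\sum_{i,j}\e[\xi_{i,j}\,\partial_jg(\mathbf{S})]-\sum_{j,l}\Sigma_{j,l}\,\e[\partial_j\partial_lg(\mathbf{S})].
\end{equation}
Each $\partial_jg(\mathbf{S})$ is a nondecreasing function of the array, so Lemma \ref{lem:key} with $L=a^3/3$ gives
\[
\e[\xi_{i,j}\,\partial_jg(\mathbf{S})]\le\e[\xi_{i,j}^2]\,\e[\partial_j^2g(\mathbf{S})]+\frac59a^3\,\e|\xi_{i,j}|^3 .
\]
Let $V$ be the diagonal matrix with $V_{j,j}=\sum_i\e\xi_{i,j}^2$. Then \eqref{eq:stein2} is at most
\[
\frac59a^3\sum_{i,j}\e|\xi_{i,j}|^3+\sum_{j,l}(V-\Sigma)_{j,l}\,\e[\partial_j\partial_lg(\mathbf{S})].
\]
The entries of $V-\Sigma$ are nonnegative and sum to $\delta_1+\delta_2$, which proves \eqref{eq:main2}. If $|\xi_{i,j}|\le B$, then $\sum_{i,j}\e|\xi_{i,j}|^3\le B\tr V=B(\tr\Sigma+\delta_1)$, which gives \eqref{eq:main2B}.
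\bbox

\section{Applications}\label{sec:app}

We now consider a field $\{X_{\mathbf{j}}:\mathbf{j}\in\mathbb{Z}^d\}$ that is negatively associated, meaning that each finite subfamily is. We also take it to be second order stationary, so that $\Cov(X_{\mathbf{j}},X_{\mathbf{j}+\mathbf{k}})=R(\mathbf{k})$ does not depend on $\mathbf{j}$. For a translate $Q_n$ of the cube $[n]^d$, let
\[
A_n=n^{-d}\,\Var\Big(\sum_{\mathbf{j}\in Q_n}X_{\mathbf{j}}\Big)\qquad\text{and, if }A_n>0,\qquad W_n=\frac{1}{\sqrt{n^dA_n}}\sum_{\mathbf{j}\in Q_n}(X_{\mathbf{j}}-\e X_{\mathbf{j}}).
\]
For a bounded field with exponentially decaying covariances and $\inf_nA_n>0$, Theorem 3.1 of \cite{Wir18} gives an $L^1$ bound of order $n^{-d/(2d+2)}$. The third moment form \eqref{eq:main1} gives a faster rate under weaker assumptions. We do not claim that this rate is optimal; for bounds in the Kolmogorov distance see \cite{CW09}.

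\begin{theorem}\label{thm:field}
Let $\{X_{\mathbf{j}}:\mathbf{j}\in\mathbb{Z}^d\}$ be negatively associated and second order stationary. Suppose that $\e|X_{\mathbf{j}}-\e X_{\mathbf{j}}|^3\le K^3$ for all $\mathbf{j}$ and that $\rho=\sum_{\mathbf{k}\in\mathbb{Z}^d}|\mathbf{k}|_1|R(\mathbf{k})|$ is finite. Then for every $n\ge1$ with $A_n>0$,
\[
d_1\big(\law(W_n),\law(Z)\big)\le\left(\frac{18K^3}{A_n^{3/2}}+\frac{3.2\,\rho}{A_n}\right)n^{-d/(d+2)} .
\]
In particular, the distance is $O(n^{-d/(d+2)})$ if $\inf_nA_n>0$.
\end{theorem}

As in \cite{GW18,Wir18}, the proof cuts $Q_n$ into smaller blocks. To control the block sums we need an inequality of Rosenthal type. Such inequalities are known under negative association \cite{Sha00}, and the case needed here follows at once from Lemma \ref{lem:key}.

\begin{lemma}\label{lem:ros}
Let $\xi_1,\ldots,\xi_m$ be centered and negatively associated with finite third moments. With $T=\sum_i\xi_i$ and $v=\sum_i\e\xi_i^2$,
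\[
\e|T|^3\le2v^{3/2}+\frac{10}{3}\sum_{i=1}^m\e|\xi_i|^3 .
\]
\end{lemma}

\noindent{\it Proof:}
The function $g(w)=w|w|$ is nondecreasing, and its derivative $2|w|$ is $2$-Lipschitz. Applying Lemma \ref{lem:key} to $g(x_1+\cdots+x_m)$ and summing over $i$ gives $\e|T|^3\le2v\,\e|T|+\frac{10}3\sum_i\e|\xi_i|^3$. Finally $(\e|T|)^2\le\e T^2\le v$, because the covariances are nonpositive.
\bbox

\medskip

\noindent{\bf Proof of Theorem \ref{thm:field}}
We may assume that the field is centered and that $Q_n=[n]^d$. Given an integer $l\ge1$, cut $Q_n$ along the hyperplanes $x_s=rl+\frac12$, where $s\in[d]$ and $r$ is an integer with $1\le r<n/l$. Each resulting block $D$ has $|D|\le l^d$ points. Put
\[
\xi_D=(n^dA_n)^{-1/2}\sum_{\mathbf{j}\in D}X_{\mathbf{j}} .
\]
These variables sum to $W_n$, and they inherit \eqref{eq:NA} from the field because the blocks are disjoint.

Since $\e X_{\mathbf{j}}^2\le K^2$, Lemma \ref{lem:ros} gives
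\[
\e\Big|\sum_{\mathbf{j}\in D}X_{\mathbf{j}}\Big|^3\le\frac{16}3K^3|D|^{3/2}\le\frac{16}3K^3l^{d/2}|D|,
\qquad\text{and so}\qquad
\sum_D\e|\xi_D|^3\le\frac{16K^3}{3A_n^{3/2}}\left(\frac ln\right)^{d/2}.
\]
Next fix $\mathbf{k}\in\mathbb{Z}^d$. There are at most $n/l$ cuts in direction $s$, and each separates at most $|k_s|n^{d-1}$ pairs $(\mathbf{j},\mathbf{j}+\mathbf{k})$ of points of $Q_n$. Thus at most $|\mathbf{k}|_1n^d/l$ such pairs have their two points in different blocks, and
\[
\delta=-\sum_{D\ne D'}\e[\xi_D\xi_{D'}]\le\frac{1}{n^dA_n}\sum_{\mathbf{k}}|R(\mathbf{k})|\,\frac{|\mathbf{k}|_1n^d}{l}=\frac{\rho}{A_nl}.
\]
Theorem \ref{thm:main1} now yields
\[
d_1\big(\law(W_n),\law(Z)\big)\le\frac{160K^3}{9A_n^{3/2}}\left(\frac ln\right)^{d/2}+\sqrt{\frac8\pi}\,\frac{\rho}{A_nl}.
\]
Choose $l=\lfloor n^{d/(d+2)}\rfloor$. Then $(l/n)^{d/2}\le n^{-d/(d+2)}$ and $1/l\le2n^{-d/(d+2)}$. The theorem follows, since $160/9<18$ and $2\sqrt{8/\pi}<3.2$.
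\bbox

\begin{thebibliography}{DLU12}

\bibitem[Bar90]{Bar90}
A.~D. Barbour. Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84 (1990), 297--322.

\bibitem[BS98]{BS98}
A.~Bulinski and E.~Shabanovich. Asymptotical behaviour for some functionals of positively and negatively dependent random fields (in Russian). \emph{Fundam. Prikl. Mat.} 4 (1998), 479--492.

\bibitem[CW09]{CW09}
G.-H. Cai and J.-F. Wang. Uniform bounds in normal approximation under negatively associated random fields. \emph{Statist. Probab. Lett.} 79 (2009), 215--222.

\bibitem[CGS11]{CGS11}
L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem[Dal13]{Dal13}
F.~Daly. Compound Poisson approximation with association or negative association via Stein's method. \emph{Electron. Commun. Probab.} 18 (2013), no.~30, 1--12.

\bibitem[Dal25]{Dal25}
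F.~Daly. Biasing with an independent increment: Gaussian approximations and proximity of Poisson mixtures. arXiv:2503.05586 (2025).

\bibitem[DLU12]{DLU12}
F.~Daly, C.~Lef\`evre and S.~Utev. Stein's method and stochastic orderings. \emph{Adv. in Appl. Probab.} 44 (2012), 343--372. Section numbers refer to arXiv:0912.1448.

\bibitem[GW18]{GW18}
L.~Goldstein and N.~Wiroonsri. Stein's method for positively associated random variables with applications to the Ising and voter models, bond percolation, and contact process. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54 (2018), 385--421. arXiv:1603.05322.

\bibitem[G\"ot91]{Got91}
F.~G\"otze. On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} 19 (1991), 724--739.

\bibitem[JP83]{JP83}
K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11 (1983), 286--295.

\bibitem[Leh66]{Leh66}
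E.~L. Lehmann. Some concepts of dependence. \emph{Ann. Math. Statist.} 37 (1966), 1137--1153.

\bibitem[LW08]{LW08}
Y.-X. Li and J.-F. Wang. An application of Stein's method to limit theorems for pairwise negative quadrant dependent random variables. \emph{Metrika} 67 (2008), 1--10.

\bibitem[New80]{New80}
C.~M. Newman. Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74 (1980), 119--128.

\bibitem[PP02]{PP02}
N.~Papadatos and V.~Papathanasiou. Poisson approximation for a sum of dependent indicators: an alternative approach. \emph{Adv. in Appl. Probab.} 34 (2002), 609--625.

\bibitem[Sha00]{Sha00}
Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{J. Theoret. Probab.} 13 (2000), 343--356.

\bibitem[Ste72]{Ste72}
C.~Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 2 (1972), 583--602.

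\bibitem[Wir18]{Wir18}
N.~Wiroonsri. Stein's method for negatively associated random variables with applications to second order stationary random fields. \emph{J. Appl. Probab.} 55 (2018), 196--215. arXiv:1710.03106.

\end{thebibliography}

\end{document}
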